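\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Mist}{\mathrm{M}}

\title{Learning Binary Relations in Random Order at the Halving Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a problem of Goldman, Rivest and Schapire: predict the entries of an $n\times m$ binary matrix with $k$ distinct rows as they are revealed in uniformly random order. The optimal number of mistakes is $\Theta(km+n\log k)$, whereas the published bounds for polynomial-time learners pay $\min\{k,\sqrt m\}$ or more for every row. We give a polynomial-time learner that makes
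\[
O(n\log k)+\tO\big(km+k\sqrt{nm}+k^{5/2}\sqrt n\big)
\]
mistakes in expectation on every such matrix. This is optimal up to a constant factor once $n$ exceeds $k^2m+k^5$ by a polylogarithmic factor. The learner tolerates corrupted entries and need not know $k$.

We apply the method to matrix completion from logarithmically many entries per row, and to a setting in which an adversary schedules the rows. We also give evidence, through a bound on low-degree tests, that efficient learners cannot avoid the term $k\sqrt{nm}$.
\end{abstract}

\section{Introduction}

This paper is about \emph{learning a binary relation}, a prediction game introduced by \citet{GRS93}. The environment fixes a matrix $A\in\{-1,1\}^{n\times m}$ that has at most $k$ distinct rows, called \emph{types}. Its $nm$ positions are then presented one by one in uniformly random order. Given the $s$-th position $(i_s,j_s)$, the learner announces a guess $\hat y_s$ and is told the true entry. She wishes to keep small the expected number of mistakes,
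\[
\Mist(A)=\E\Big[\sum_{s=1}^{nm}\mathbf 1\{\hat y_s\ne A_{i_sj_s}\}\Big],
\]
where the expectation is over the order and her own coins.

Without limits on computation the game is well understood. There are at most $2^{km}k^n$ candidate matrices, so the halving algorithm errs at most $km+n\log_2k$ times, and this is optimal up to a constant. The first term pays for learning the types, and the second for assigning a type to each row. Halving takes exponential time, however. For polynomial-time learners \citet{GRS93} proved the bound $O(km+nk\sqrt H)$, where $H$ is the largest Hamming distance between two rows, and left a gap between this and their lower bound. Later algorithms achieve $O(km+n\sqrt{m\log k})$ \citep{GW95} and $O(k(n+m)\log(n+m))$ \citep{HPP16}. In all of these bounds a row costs $\min\{k,\sqrt m\}$ or more, which can be exponentially larger than $\log k$.

To see why the cost per row matters, let the rows be the users of a recommender system and the columns its items. If users far outnumber items, the cost of learning the types is spread thinly, and what each user experiences is the cost of being classified. Had we known the types, we could treat them as $k$ experts and classify a user with $\log_2k$ mistakes. But at the time these mistakes are made, each row has shown only a handful of entries, and two rows rarely have a revealed column in common. The types may also be linearly dependent, close to each other, or very unequal in frequency.

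We show that the logarithmic cost per row is nevertheless attainable in polynomial time. Our learner never recovers the types. She learns the distribution of a short transcript of a random row, in a form that allows her to compute conditional probabilities, and predicts from it.

\subsection{Our contributions}

We give a polynomial-time learner with
\[
\Mist(A)=O(n\log k)+\tO\big(km+k\sqrt{nm}+k^{5/2}\sqrt n\big)
\]
for every matrix with $k$ types. In particular $\Mist(A)=O(n\log k)+\tO(k^2m+k^5)$. Thus the cost per row of efficient learning in random order is $\Theta(\log k)$, and the gap left by \citet{GRS93} closes, up to a constant factor, once the number of rows passes a threshold that is polynomial in $k$ and nearly linear in $m$. For instance, when $k=\sqrt m$ and $n=m^3$, the earlier bounds are of order at least $n\sqrt m$ and ours is $O(n\log m)$.

Corrupting $\alpha$ entries of the matrix adds $\tO(\alpha)$ mistakes, and $k$ can be chosen automatically. We derive an algorithm for matrix completion, and a learner with polylogarithmic cost per row when an oblivious adversary chooses the rows.

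Our bound does not match the halving bound for all sizes. When $m\ge k^3$, the only excess beyond logarithmic factors is the term $k\sqrt{nm}$, which matters for $m<n<k^2m$. We show that removing this term would give an efficient test far stronger than every low-degree polynomial. This is evidence that the term is necessary, but not a proof.

\subsection{Related work}

\paragraph{Binary relations and online matrix prediction.}
\citet{GRS93} studied orders chosen by the learner, by a teacher, by an adversary and at random. \citet{GW95} introduced \emph{non-pure} relations, which are only close to having $k$ types. \citet{HKS12}, \citet{HPP16} and \citet{HPT20} use matrix multiplicative weights. Their guarantees for $k$ types go through the squared max-norm or margin complexity, which can be of order $k$ and multiplies $n+m$. The algorithms of these last four papers work for every order, while ours relies on randomness.

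\paragraph{Mixtures observed in small batches.}
\citet{RSS14} recover a mixture of $k$ arbitrary discrete distributions from batches of size $2k-1$. For mixed linear regression with separated components, \citet{KSSKO20} use batches of size about $\sqrt k$, and \citet{KSKO20} reach logarithmic size with quasi-polynomial resources. As in these two works, we estimate a subspace by correlating two halves of a batch. Lossy population recovery \citep{DRWY12,MS13} reconstructs the types from rows with erasures, in polynomial time when a constant fraction of each row is visible. For us this fraction may be as small as $(\log k)/m$.

\paragraph{Implicit moment tensors.}
The closest technique is that of \citet{LL22}, who cluster separated Gaussian and Poincar\'e mixtures by repeatedly projecting tensor powers onto learned $k$-dimensional subspaces. \citet{DK24} extend it to other latent variable models. We borrow this idea. In those applications the variance grows exponentially with the degree, which restricts a polynomial-time algorithm to roughly logarithmic degrees. We need degrees up to $m\log m$. Two observations make this possible: in our embedding the variance does not depend on the degree, and in our doubling scheme the growth of the errors is cancelled by averaging. The resulting representation is the hierarchical Tucker format \citep{Gra10}. Squaring such a tensor to obtain a distribution with tractable marginals is known from generative modelling \citep{CWXZ19}.

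\paragraph{Experts with hidden structure.}
\citet{CM17} compete with many nearly identical experts by restarting an experts algorithm and hedging over a geometric grid of accuracies. Our backup predictor uses the same combination, with run lengths in place of accuracies.

\paragraph{Low-degree lower bounds.}
Low-degree polynomials are a common proxy for efficient algorithms \citep{Hop18,KWB19}. They indicate computational gaps in graphon estimation and biclustering \citep{LG24}; see also \citet{Even26} for a gap in Gaussian clustering with missing data. Section~\ref{sec:lowdeg} adapts the standard calculation for testing to our noiseless model.

\section{Preliminaries and Main Results}

We first collect the tools used by the algorithm and then state our results. Throughout, $m\ge2$ and $2\le k\le n$. The notation $O(\cdot)$ hides absolute constants, and $\tO(\cdot)$ also hides a fixed power of $\log(nm)$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Running times count operations on real numbers, with the spectral decomposition of a symmetric matrix taken as a polynomial-time primitive.

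\subsection{Weighted majority}

Weighted Majority follows a weighted vote of $K$ predictors and halves the weight of those that err.

\begin{lemma}[\citealp{LW94}]\label{lem:wm}
On every sequence on which one of the predictors makes at most $M$ mistakes, Weighted Majority makes at most $2.41(M+\log_2K)$ mistakes.
\end{lemma}

\subsection{Independent arrivals}

It is convenient to sample with replacement. In the \emph{arrival model}, every row has an independent Poisson clock of rate one. When the clock of row $i$ rings, a column $j$ is drawn uniformly and independently. The learner predicts $A_{ij}$ and receives the \emph{observation} $(j,A_{ij})$, an element of $\cZ=[m]\times\{-1,1\}$.

\begin{lemma}\label{lem:poisson}
Let $m\ln m\le T^\star\le\mathrm{poly}(m)$. A polynomial-time learner that makes $M$ expected mistakes up to time $T^\star$ in the arrival model yields a polynomial-time learner with $\Mist(A)\le M+n+1$.
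\end{lemma}

The short proof appears in Appendix~\ref{app:poisson}.

\subsection{Rows as unit vectors}

For $c\in\{-1,1\}^m$, let $P_c^s$ be the law of $s$ independent observations of the row $c$. It is uniform on the $m^s$ sequences in $\cZ^s$ that agree with $c$. Define the unit vector $\phi_c\in\R^{\cZ}$ by $\phi_c(j,y)=m^{-1/2}\mathbf 1\{c_j=y\}$, so that
\[
P_c^s(z)=\phi_c^{\otimes s}(z)^2\qquad\text{for all }z\in\cZ^s.
\]
If the rows $a$ and $c$ differ in a fraction $d$ of the columns, then $\langle\phi_a,\phi_c\rangle=1-d$, and therefore
\begin{equation}\label{eq:close}
\|\phi_a^{\otimes s}-\phi_c^{\otimes s}\|^2=2-2(1-d)^s\le 2sd .
\end{equation}
The next lemma says that any projection of $\phi_c^{\otimes s}$ can be estimated with a variance that does not grow with $s$. We write $e_z$ for the standard basis vector indexed by $z$.

\begin{lemma}\label{lem:feature}
Let $W$ be a matrix with rows indexed by $\cZ^s$ and with orthonormal columns, and let $\psi_W(z)=m^{s/2}W^\top e_z$. If $z\sim P_c^s$, then
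\[
\E\,\psi_W(z)=W^\top\phi_c^{\otimes s}\qquad\text{and}\qquad \E\,\psi_W(z)\psi_W(z)^\top\preceq I .
\]
\end{lemma}

\begin{proof}
Summing over the sequences $z$ that agree with $c$, the mean is $W^\top\sum_z m^{-s/2}e_z$, and the second moment is $W^\top(\sum_ze_ze_z^\top)W\preceq W^\top W=I$.
\end{proof}

\subsection{Predicting from a distribution}

For a distribution $Q$ on $\cZ^s$ and a sequence $z=((j_1,y_1),\dots,(j_s,y_s))$, we write $Q(z_{\le q})$ for the probability of a prefix. Conditional distributions given a null event are taken to be uniform.

\begin{definition}[Forecaster]
Given $z_{<q}$ and $j_q$, the \emph{forecaster} of $Q$ predicts a label $y$ that maximizes $Q(y\mid z_{<q},j_q)$, breaking ties in favor of $1$.
\end{definition}

The distributions we learn need not make the columns exactly uniform. The factor $G$ below accounts for this.

\begin{lemma}\label{lem:forecast}
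Let $0\le s_0<s$ and $G=\prod_{q=s_0+1}^s m\,Q(j_q\mid z_{<q})$. If $Q(z)>0$, then the number of mistakes that the forecaster makes in positions $s_0+1,\dots,s$ is at most
\[
\log_2\frac{G\cdot Q(z_{\le s_0})}{m^{s-s_0}\,Q(z)} .
\]
Moreover, if $z$ is random and each $j_q$ is uniform given $z_{<q}$, then $\E[G\mid z_{\le s_0}]=1$.
\end{lemma}

\begin{proof}
By the chain rule the displayed quantity equals $\sum_{q>s_0}\log_2(1/Q(y_q\mid z_{<q},j_q))$. Every term is nonnegative, and a term is at least $1$ when a mistake occurs. For the second claim, each factor of $G$ has conditional mean $1$ given $z_{<q}$.
\end{proof}

\subsection{Main results}

Let $\alpha_k(A)$ be the smallest number of entries that must be flipped for $A$ to have at most $k$ distinct rows. The original problem is the case $\alpha_k(A)=0$.

\begin{theorem}\label{thm:main}
Given $n$, $m$ and $k$, the learner of Section~\ref{sec:alg} runs in time polynomial in $n$ and $m$, and for every $A\in\{-1,1\}^{n\times m}$,
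\[
\Mist(A)=O(n\log k)+\tO\big(km+k\sqrt{nm}+k^{5/2}\sqrt n+\alpha_k(A)\big).
\]
In particular, $\Mist(A)=O(n\log k)+\tO(k^2m+k^5+\alpha_k(A))$.
\end{theorem}

When $k\le 2^m$, every learner makes $\Omega(km+n\log k)$ expected mistakes on some matrix with $k$ types \citep{GRS93}. To see this, fill either $k-1$ rows or $\lfloor\log_2k\rfloor$ columns with independent random signs, and set all other entries to $1$. Each random entry is then mispredicted with probability $1/2$. Hence the leading term of Theorem~\ref{thm:main} is optimal up to a constant, even among inefficient learners.

Our second result removes the need to know $k$.

\begin{corollary}\label{cor:tune}
There is a polynomial-time learner, described in Section~\ref{sec:tune}, that is given only $n$ and $m$ and satisfies the bounds of Theorem~\ref{thm:main} for all $2\le k\le n$ simultaneously.
\end{corollary}

Section~\ref{sec:apps} contains the applications, and Section~\ref{sec:lowdeg} discusses the term $k\sqrt{nm}$.

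\section{Algorithm}\label{sec:alg}

We work in the arrival model. Until time $16$ the learner predicts arbitrarily. The remaining time is split into epochs $\ell=1,\dots,\bar\ell$, where $\bar\ell=\lceil\log_2(m\ln m)\rceil$. Within epoch $\ell$ we write
\[
t=2^\ell\qquad\text{and}\qquad L=\lceil\log_2(16k(\ell+1))\rceil .
\]
Note that $t\le 2m\ln m$. The epoch occupies the time interval $(8t,16t]$.

At the start of the epoch the learner runs Algorithm~\ref{alg:train}. A row is \emph{ready} if it had at least $2t$ arrivals during $(0,4t]$, and its \emph{sample} consists of its first $2t$ observations. For $h=0,\dots,\ell$, the algorithm finds a matrix $W_h$ with at most $k$ orthonormal columns, whose range nearly contains $\phi_c^{\otimes2^h}$ for a typical row $c$. The range of $W_{h-1}\otimes W_{h-1}$ already nearly contains these vectors, and its dimension is at most $k^2$. One spectral step brings the dimension back down to $k$.

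\begin{algorithm}[h]
\caption{Training for epoch $\ell$}\label{alg:train}
\begin{algorithmic}
\STATE Place each ready row in one of the groups $I_0,\dots,I_{\ell+1}$, uniformly and independently.
\FOR{$h=0,1,\dots,\ell$}
\STATE Let $\tW_h$ be the identity on $\R^{\cZ}$ if $h=0$, and $W_{h-1}\otimes W_{h-1}$ otherwise. Let $D_h$ be its number of columns, and let $k_h=\min\{k,D_h\}$.
\STATE For $i\in I_h$, cut the sample of row $i$ into $2B_h$ blocks of length $2^h$, where $B_h=t/2^h$. Let $X_i$ and $Y_i$ be the averages of $\psi_{\tW_h}$ over the first $B_h$ and the last $B_h$ blocks.
\STATE Let the columns of $U_h$ be orthonormal eigenvectors for the $k_h$ largest eigenvalues of $\sum_{i\in I_h}(X_iY_i^\top+Y_iX_i^\top)$.
\STATE \textbf{Set}: $W_h=\tW_hU_h$, and $Q_h(z)=\|W_h^\top e_z\|^2/k_h$ for $z\in\cZ^{2^h}$.
\ENDFOR
\STATE For $i\in I_{\ell+1}$, let $X_i$ and $Y_i$ be the values of $\psi_{W_\ell}$ on the two halves of the sample of row $i$.
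\STATE Let $\rho$ be the positive semidefinite part of $\sum_{i\in I_{\ell+1}}(X_iY_i^\top+Y_iX_i^\top)$, scaled to have trace $1$. If this part is zero, let $\rho=I/k_\ell$.
\STATE \textbf{Set}: $Q(z)=e_z^\top W_\ell\,\rho\,W_\ell^\top e_z$ for $z\in\cZ^t$.
\end{algorithmic}
\end{algorithm}

Since each $W_h$ has orthonormal columns, $Q_0,\dots,Q_\ell$ and $Q$ are probability distributions. During the epoch every row is handled separately by Algorithm~\ref{alg:predict}. Its main predictor uses $Q$ to imitate Bayesian prediction. If this goes badly, the row is passed to a backup predictor, which copes with rows that are captured only by the shorter levels $h$.

\begin{algorithm}[h]
\caption{Predicting one row during epoch $\ell$}\label{alg:predict}
\begin{algorithmic}
\IF{the row had at least $t/2$ arrivals during $(4t,8t]$}
\STATE Let $z'$ consist of the first $t/2$ observations from that interval.
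\STATE \textbf{Main predictor}: Split the arrivals of the epoch into consecutive blocks of length $t/2$. Predict each block with the forecaster of $Q$, treating it as the continuation of $z'$. Stop once a total of $L$ mistakes has been made.
\ENDIF
\STATE \textbf{Backup predictor}: On the remaining arrivals, use Weighted Majority over the predictors $h=0,\dots,\ell$. Predictor $h$ proceeds in \emph{runs}. A run applies the forecaster of $Q_h$ from the empty prefix, and ends after $2^h$ observations or $L$ mistakes, whichever comes first.
\end{algorithmic}
\end{algorithm}

The matrices $W_h$ are exponentially large, but only the $U_h$ are stored. Features are computed by the recursion
\[
W_h^\top e_{(z,z')}=U_h^\top\big(W_{h-1}^\top e_z\otimes W_{h-1}^\top e_{z'}\big).
\]
For a product set $E\subseteq\cZ^{2^h}$, let $K_h(E)=\sum_{z\in E}W_h^\top e_ze_z^\top W_h$. Splitting $E=E'\times E''$ into halves gives
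\[
K_h(E)=U_h^\top\big(K_{h-1}(E')\otimes K_{h-1}(E'')\big)U_h .
\]
Thus $Q_h(E)=\tr K_h(E)/k_h$ and $Q(E)=\tr(\rho K_\ell(E))$ can be computed in time $t\cdot\mathrm{poly}(k,m)$. The forecasters need only probabilities of product sets, so the learner runs in polynomial time.

\subsection{Analysis}

Let $a_1,\dots,a_n$ be the rows of $A$, and let $\alpha=\alpha_k(A)$. Fix rows $c_1,\dots,c_n$, taking at most $k$ distinct values, such that $c_i$ differs from $a_i$ in a fraction $d_i$ of the columns and $\sum_id_i=\alpha/m$. We call $c_i$ the type of row $i$, and write $n_c$ for the number of rows of type $c$. Set
\[
\Gamma=km+k\sqrt{nm}+k^{5/2}\sqrt n+\alpha,\qquad P^s=\frac1n\sum_{i=1}^nP_{c_i}^s .
\]
Since $k\le n$, we have $k^3\le\Gamma$.

Fix an epoch $\ell$. We measure how well the training captured row $i$ by
\[
\epsilon_i=d_i+\max_{0\le h\le\ell}2^{-h}\delta_h(c_i),\qquad\text{where}\quad
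\delta_h(c)=\big\|(I-W_hW_h^\top)\phi_c^{\otimes2^h}\big\|^2 .
\]
By Chebyshev's inequality, a row fails to be ready with probability at most $1/t\le1/2$. So each fixed group contains the rows independently, with a common probability $p\ge1/(2\ell+4)$. The groups depend only on arrival times and on the learner's coins. Given the groups, the samples are therefore independent, and the sample of row $i$ has law $P_{a_i}^{2t}$.

We need the following bound on a single spectral step, proved in Appendix~\ref{app:pca}. It requires no eigenvalue gap, and it is linear in the variance of the noise.

\begin{lemma}\label{lem:pca}
For $i$ in a finite set, let $u_i,v_i\in\R^D$ be fixed vectors, where the $u_i$ span a space of dimension at most $k$. Let $X_i=v_i+\xi_i$ and $Y_i=v_i+\zeta_i$, where all the $\xi_i$ and $\zeta_i$ are independent and centered, with $\E\|\xi_i\|^2\le\nu$ and $\E\|\zeta_i\|^2\le\nu$. Let $\Pi$ project onto eigenvectors for the $\min\{k,D\}$ largest eigenvalues of $\sum_i(X_iY_i^\top+Y_iX_i^\top)$, and let $Z=\sum_i\xi_i\zeta_i^\top$. Then
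\[
\E\sum_i\|(I-\Pi)u_i\|^2\le12\sum_i\|u_i-v_i\|^2+12k\nu+8\,\E\min\big\{\sqrt k\,\|Z\|_F,\;k\|Z\|\big\}.
\]
\end{lemma}

The next lemma is the main step of the analysis. An error made at level $h$ is amplified $t/2^h$ times on its way to level $\ell$. This is exactly the number of blocks that were averaged at level $h$.

\begin{lemma}\label{lem:eps}
We have $\E\sum_i\epsilon_i=\tO(\Gamma/t)$.
\end{lemma}

\begin{proof}
For a type $c$, let $u_h(c)=\tW_h^\top\phi_c^{\otimes2^h}$ and $r_h(c)=\|(I-U_hU_h^\top)u_h(c)\|^2$. Then $\delta_h(c)=1-\|u_h(c)\|^2+r_h(c)$. Moreover $\|u_0(c)\|=1$, and $\|u_h(c)\|^2=(1-\delta_{h-1}(c))^2$ for $h\ge1$. Hence $\delta_0=r_0$ and $\delta_h\le2\delta_{h-1}+r_h$, which gives
\begin{equation}\label{eq:recursion}
\max_{0\le h\le\ell}2^{-h}\delta_h(c)\le\sum_{h=0}^\ell2^{-h}r_h(c).
\end{equation}

Fix $h$, and condition on the groups and on the samples of $I_0,\dots,I_{h-1}$. This fixes $\tW_h$. We apply Lemma~\ref{lem:pca} to the rows $i\in I_h$, with $u_i=u_h(c_i)$ and $v_i=\tW_h^\top\phi_{a_i}^{\otimes2^h}$. By Lemma~\ref{lem:feature}, $X_i$ and $Y_i$ have mean $v_i$ and covariance at most $I/B_h$, so we may take $\nu=D_h/B_h$. By \eqref{eq:close},
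\[
\sum_{i\in I_h}\|u_i-v_i\|^2\le2^{h+1}\alpha/m .
\]
If $h\ge1$, then $D_h\le k^2$, and independence gives $\E\|Z\|_F^2\le n\nu^2$. Therefore
\[
k\nu+\sqrt k\,\E\|Z\|_F\le(k^3+k^{5/2}\sqrt n)/B_h .
\]
If $h=0$, then $D_0=2m$ and $B_0=t$. Lemma~\ref{lem:opnorm} in the appendix gives $\E\|Z\|=\tO(\sqrt{nm}+m)/t$, and so
\[
k\nu+k\,\E\|Z\|=\tO(km+k\sqrt{nm})/B_0 .
\]
Recall that $2^hB_h=t=\tO(m)$. In both cases we conclude that
\begin{equation}\label{eq:level}
2^{-h}\,\E\sum_{i\in I_h}r_h(c_i)=\tO(\Gamma/t).
\end{equation}

It remains to pass from the groups to all rows. Call a type $c$ \emph{thin} if one of $I_0,\dots,I_\ell$ contains fewer than $pn_c/2$ of its rows. By Chebyshev's inequality and a union bound, this has probability at most $4(\ell+1)/(pn_c)$. So the expected number of rows of thin type is at most $4k(\ell+1)/p$, and for these rows we use $\delta_h\le1$. The sum of $r_h(c_i)$ over all other rows is at most $(2/p)\sum_{i\in I_h}r_h(c_i)$. Combining this with \eqref{eq:recursion} and \eqref{eq:level},
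\[
\E\sum_i\epsilon_i\le\frac\alpha m+\frac{4k(\ell+1)}p+\frac{2(\ell+1)}p\cdot\tO(\Gamma/t)=\tO(\Gamma/t),
\]
where we again used $t=\tO(m)$.
\end{proof}

Next we show that $Q$ is close to the law of $t$ observations of the type of a random row.

\begin{lemma}\label{lem:tv}
The total variation distance $\theta$ between $Q$ and $P^t$ satisfies $\E\theta=\tO(\sqrt{\Gamma/n})$.
\end{lemma}

\begin{proof}
Write $W=W_\ell$, $\Pi=WW^\top$, $\Phi_i=\phi_{a_i}^{\otimes t}$ and $\Psi_i=\phi_{c_i}^{\otimes t}$. Define
\[
S=\frac1{2pn}\sum_{i\in I_{\ell+1}}(X_iY_i^\top+Y_iX_i^\top),\qquad
\bar S=\frac1{pn}\sum_{i\in I_{\ell+1}}W^\top\Phi_i\Phi_i^\top W .
\]
Let $S_+$ be the positive semidefinite part of $S$, and let $\widetilde Q$ be the diagonal of $WS_+W^\top$. If $\widetilde Q\neq0$, then $Q$ is its normalization, and $\|Q-\widetilde Q\|_1=|1-\|\widetilde Q\|_1|\le\|\widetilde Q-P^t\|_1$. Hence $\theta\le\|\widetilde Q-P^t\|_1$, which also holds trivially if $\widetilde Q=0$. We bound this distance in three steps.

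First, given the groups and $W$, Lemma~\ref{lem:feature} shows that $S$ has mean $\bar S$ and that $\E\|X_i\|^2,\E\|Y_i\|^2\le k$. By independence, $\E\|S-\bar S\|_F^2\le k^2\,\E|I_{\ell+1}|/(pn)^2=k^2/(pn)$. Since $\bar S$ is positive semidefinite, $\|S_+-\bar S\|_F\le\|S-\bar S\|_F$. The $\ell_1$ norm of the diagonal of a symmetric matrix is at most its trace norm, and $S_+-\bar S$ has rank at most $k$. So the expected $\ell_1$ distance from $\widetilde Q$ to the diagonal of $W\bar SW^\top$ is at most $\sqrt{k^3/(pn)}$.

Second, this diagonal is $z\mapsto(pn)^{-1}\sum_{i\in I_{\ell+1}}(\Pi\Phi_i)(z)^2$. By the Cauchy--Schwarz inequality and \eqref{eq:close},
\[
\sum_z\big|(\Pi\Phi_i)(z)^2-\Psi_i(z)^2\big|\le2\|\Pi\Phi_i-\Psi_i\|\le2\sqrt{2td_i}+2\sqrt{\delta_\ell(c_i)}\le5\sqrt{t\epsilon_i}.
\]
Thus the diagonal is within $\ell_1$ distance $(5/p)\sqrt{(t/n)\sum_i\epsilon_i}$ of $(pn)^{-1}\sum_{i\in I_{\ell+1}}P_{c_i}^t$.

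Third, the number $N_c$ of rows of type $c$ in $I_{\ell+1}$ is binomial with mean $pn_c$. So the expected $\ell_1$ distance from the last measure to $P^t$ is at most
\[
\frac1{pn}\sum_c\E|N_c-pn_c|\le\frac1{pn}\sum_c\sqrt{pn_c}\le\sqrt{\frac k{pn}} .
\]
Adding the three bounds, and using Jensen's inequality, Lemma~\ref{lem:eps} and $k^3\le\Gamma$, proves the claim.
\end{proof}

We turn to the two predictors. In the next two lemmas the outcome of the training is fixed. Define
\[
H_s=\E_{z\sim P^s}\log_2\frac1{m^sP^s(z)} .
\]
Here $m^sP^s(z)$ is the fraction of the rows $c_1,\dots,c_n$ that agree with $z$. If $z$ was drawn from type $c$, this fraction lies between $n_c/n$ and $1$. Therefore
\begin{equation}\label{eq:entropy}
0\le H_s\le\sum_c\frac{n_c}n\log_2\frac n{n_c}\le\log_2k .
\end{equation}

\begin{lemma}[Main predictor]\label{lem:mainpred}
For $z\in\cZ^t$, let $M(z)$ be the number of mistakes of the forecaster of $Q$ on the second half of $z$. Let $b_i=\E_{z\sim P_{a_i}^t}\min\{L,M(z)\}$. Then
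\[
\sum_ib_i\le n(H_t-H_{t/2})+(2L+6)\,n\theta+Lt\sum_id_i .
\]
\end{lemma}

\begin{proof}
The rows $a_i$ and $c_i$ agree on $t$ random columns with probability at least $1-td_i$. It therefore suffices to show that, for $z\sim P=P^t$,
\[
\E\min\{L,M(z)\}\le H_t-H_{t/2}+(2L+6)\theta .
\]
Let $\lambda=Q(z)/P(z)$, so that $\E(1-\lambda)_+=\theta$. The event $\mathcal G=\{\lambda\ge1/2\}$ fails with probability at most $2\theta$, and its complement contributes at most $2L\theta$. Let $z'$ be the first half of $z$. On $\mathcal G$, Lemma~\ref{lem:forecast} with $s_0=t/2$ gives
\[
M(z)\le\log_2\frac{m^{t/2}P(z')}{m^tP(z)}+\log_2G'+\log_2\frac1\lambda,\qquad\text{where}\quad G'=\frac{G\cdot Q(z')}{P(z')} .
\]
The first term is always nonnegative and has mean $H_t-H_{t/2}$. Next, $\E[G\mid z']=1$ implies $\E G'\le1$, and so
\[
\E[\mathbf 1_{\mathcal G}\ln G']\le\E[\mathbf 1_{\mathcal G}(G'-1)]\le1-\Pr(\mathcal G)\le2\theta .
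\]
Finally, $\ln(1/\lambda)\le2(1-\lambda)_+$ on $\mathcal G$, so $\E[\mathbf 1_{\mathcal G}\ln(1/\lambda)]\le2\theta$. The claim follows since $4/\ln2<6$.
\end{proof}

\begin{lemma}[Backup predictor]\label{lem:backup}
On $N$ independent observations of row $i$, the backup predictor makes at most $C_0L(1+N/t+N\epsilon_i)$ mistakes in expectation, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
If $\epsilon_i>1/16$, the trivial bound $N$ suffices. Otherwise let $h\le\ell$ be the largest level with $2^h\epsilon_i\le1/16$, and put $s=2^h$. Then $1/s\le1/t+32\epsilon_i$. We claim that a run of predictor $h$ has the full length $s$ with probability at least $1/2$.

Let $\Psi=\phi_{c_i}^{\otimes s}$ and $\Pi=W_hW_h^\top$, and first suppose that $z\sim P_{c_i}^s$. Each possible $z$ has probability $m^{-s}$ and satisfies $\Psi(z)=m^{-s/2}$. If $(\Pi\Psi)(z)<m^{-s/2}/2$, then $z$ contributes at least $m^{-s}/4$ to $\|\Psi-\Pi\Psi\|^2=\delta_h(c_i)$. So this event has probability at most $4\delta_h(c_i)$. Outside it,
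\[
k\,Q_h(z)\ge\|W_h^\top e_z\|^2\ge\langle W_h^\top e_z,W_h^\top\Psi\rangle^2=(\Pi\Psi)(z)^2\ge m^{-s}/4 .
\]
Apply Lemma~\ref{lem:forecast} to $Q_h$ with $s_0=0$. By Markov's inequality, $G<4$ with probability at least $3/4$. When both good events occur, the forecaster makes fewer than $\log_2(16k)\le L$ mistakes. Replacing $c_i$ by $a_i$ changes $z$ with probability at most $sd_i$. The total probability of failure is thus at most
\[
1/4+4\delta_h(c_i)+sd_i\le1/4+4s\epsilon_i\le1/2,
\]
as claimed.

Extend the observations to an infinite independent sequence, so that the runs are independent and identically distributed. The first $N$ observations are exhausted once $\lceil N/s\rceil$ runs of full length have occurred, which takes at most $2\lceil N/s\rceil$ runs in expectation. Each run has at most $L$ mistakes. Lemma~\ref{lem:wm} and $\log_2(\ell+1)\le L$ complete the proof.
\end{proof}

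\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an epoch and a row $i$. Condition on the training and on all arrival times, and let $N$ be the number of arrivals of the row during the epoch. The training used only the interval $(0,4t]$, so the later observations of the row are still independent, with uniform columns.

Suppose that the main predictor is used, and let $F\le L$ be its number of mistakes. The prefix $z'$ followed by any one block has law $P_{a_i}^t$, where the last block is completed with imaginary observations. Hence $\E F\le\lceil2N/t\rceil b_i$. The backup is called only if $F=L$, which has probability at most $\min\{1,\E F/L\}$. It is called at a stopping time, so Lemma~\ref{lem:backup} applies to the remaining observations. The expected number of mistakes on the row is therefore at most
\[
\big(1+C_0(1+N/t)\big)\lceil2N/t\rceil\,b_i+C_0LN\epsilon_i .
\]
If the main predictor is not used, it is at most $C_0L(1+N/t+N\epsilon_i)$.

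Now average over the arrival times after $4t$. By Chebyshev's inequality, the second case has probability at most $1/t$. The count $N$ is Poisson with mean $8t$, independently of that event and of the training, so $\E(N/t)^2=O(1)$. Given the training, row $i$ thus incurs $O(b_i+L/t+Lt\epsilon_i)$ expected mistakes. Summing over the rows and applying Lemmas~\ref{lem:eps}, \ref{lem:tv} and~\ref{lem:mainpred}, the expected number of mistakes in the epoch is
\[
O\big(n(H_t-H_{t/2})+nL/t\big)+\tO\big(\sqrt{n\Gamma}+\Gamma\big).
\]

We sum over the $O(\log m)$ epochs. The differences $H_t-H_{t/2}$ telescope, and their total is at most $\log_2k$ by \eqref{eq:entropy}. The terms $L/t$ add up to $O(\log k)$. By the AM--GM inequality, $\tO(\sqrt{n\Gamma})\le n+\tO(\Gamma)$. The interval $(0,16]$ costs at most $16n$. In total, the learner makes $O(n\log k)+\tO(\Gamma)$ expected mistakes up to time $16\cdot2^{\bar\ell}\ge m\ln m$, and Lemma~\ref{lem:poisson} gives the first bound of the theorem. The second follows from $\tO(k\sqrt{nm}+k^{5/2}\sqrt n)\le n+\tO(k^2m+k^5)$.
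\end{proof}

\section{Choosing $k$ Automatically}\label{sec:tune}

A larger $k$ lowers $\alpha_k(A)$ but raises the other terms in Theorem~\ref{thm:main}. To balance them without prior knowledge, we run one copy of the learner for each power of two in $[2,n]$ and one for $n$ itself, and combine the copies by Weighted Majority.

\begin{proof}[Proof of Corollary~\ref{cor:tune}]
Fix $k$. Some copy uses a parameter $k'\in[k,2k]$, and $\alpha_{k'}(A)\le\alpha_k(A)$. Up to a constant factor, this copy satisfies the bound of Theorem~\ref{thm:main} for $k$. By Lemma~\ref{lem:wm}, combining the $O(\log n)$ copies costs another constant factor and an additive $O(1+\log\log n)$.
\end{proof}

\section{Applications}\label{sec:apps}

We give two consequences of the analysis, one for the batch setting and one for a partly adversarial order. In both, $A$ has at most $k$ distinct rows.

\subsection{Matrix completion from few entries per row}

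Completing a general matrix of rank $k$ requires at least $k$ entries in each row. For tall binary matrices with $k$ types, logarithmically many entries suffice for accurate completion in polynomial time, with no incoherence or separation condition.

\begin{corollary}
Let $\varepsilon>0$. There is a polynomial-time algorithm that, given
\[
T=O(\varepsilon^{-1}n\log k)+\tO\big(\varepsilon^{-1}(k^2m+k^5)\big)
\]
uniformly random distinct entries of $A$, outputs a matrix that differs from $A$ in an expected fraction at most $\varepsilon$ of the entries.
\end{corollary}

\begin{proof}
We may assume $T\le nm$. Order the given entries at random, draw $s$ uniformly from $[T]$, and run the learner on the first $s-1$ entries. Copy these entries to the output. Fill every other position with the prediction the learner would make if that position came next. The next position is uniform among those not yet seen, so the expected fraction of errors is at most the probability of a mistake in round $s$. This is at most $\Mist(A)/T$.
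\end{proof}

\subsection{Rows scheduled by an adversary}

Suppose that an adversary fixes in advance an arbitrary sequence of rows, of any length, and that in each round the column is drawn uniformly and independently. For example, users may join at different times and visit at very different rates.

\begin{corollary}
In this setting there is a learner that uses polynomial time per round and makes $\tO(n+k^4m+k^7)$ mistakes in expectation.
\end{corollary}

\begin{proof}
Give every row its own epochs: for $t=2^\ell$ and $1\le\ell\le\bar\ell$, epoch $\ell$ consists of its observations numbered $2t+1,\dots,4t$. Outside these epochs, predict from memory when the entry has been seen and arbitrarily otherwise. The first four observations cost at most four mistakes. After $4\cdot2^{\bar\ell}\ge m\ln m$ observations, the expected number of unseen entries in the row is at most one.

Fix $\ell$, and number the rows in the order in which they enter epoch $\ell$. This order is deterministic. When row $q$ enters, run Algorithm~\ref{alg:train} on the rows $1,\dots,q$, all declared ready, and use the backup predictor for row $q$ throughout its epoch.

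Let $\epsilon^{(q)}$ be the value of $\epsilon_q$ in this training, and let $w_q$ be the number of rows among $1,\dots,q$ that equal row $q$. The proof of Lemma~\ref{lem:eps} applies to these $q\le n$ rows, with $p=1/(\ell+2)$ and the same $\Gamma$. Equal rows have equal values of $\epsilon_i$, so $\E\epsilon^{(q)}=\tO(\Gamma/(tw_q))$. By Lemma~\ref{lem:backup} with $N=2t$, row $q$ incurs $\tO(1+\Gamma/w_q)$ expected mistakes in the epoch. Since $\sum_q1/w_q\le k(1+\ln n)$, the total over all rows and epochs is $\tO(n+k\Gamma)=\tO(n+k^4m+k^7)$.
\end{proof}

\section{The Term $k\sqrt{nm}$}\label{sec:lowdeg}

To examine whether this term is needed, we compare two distributions on the first $T\le nm$ rounds of the game. Let $\kappa=\lfloor k/2\rfloor$. Under the \emph{planted} distribution, $A_{ij}=\sigma_i\Lambda_{\tau_ij}$, where $\Lambda\in\{-1,1\}^{\kappa\times m}$, $\sigma_i\in\{-1,1\}$ and $\tau_i\in[\kappa]$ are uniform and independent. This matrix has at most $k$ distinct rows. Under the \emph{null} distribution, all entries are independent random signs. We write $\E_1$ and $\E_0$ for the two expectations.

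The \emph{advantage} of a function $f$ of the $T$ positions and labels is $\E_1f/\sqrt{\E_0f^2}$. Its \emph{degree} is its largest degree as a polynomial in the labels, over all choices of the positions.

\begin{proposition}\label{prop:lowdeg}
There is an absolute constant $\gamma>0$ such that if $k\le m$ and $T\le\gamma k\sqrt{nm}$, then every $f$ of degree at most $\min\{m,n/k^2\}$ has advantage at most $2e^{k^2}$.
\end{proposition}

The proof is in Appendix~\ref{app:lowdeg}. Now suppose that an efficient learner makes at most $T/8$ expected mistakes on every matrix with $k$ types. Consider the test that accepts if she errs at most $T/4$ times in the first $T$ rounds. It accepts with probability at least $1/2$ in the planted case, by Markov's inequality, and with probability at most $e^{-T/8}$ in the null case, by Hoeffding's inequality. Its advantage is therefore at least $e^{T/16}/2$.

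For $T=\lfloor\gamma k\sqrt{nm}\rfloor$ and, say, $n\ge m\ge k^5$, this efficient test would outperform all polynomials of degree $m^{3/5}$ by a factor $e^{\Omega(T)}$ as $m$ grows. The low-degree heuristic predicts that no such test exists. We have not proved this prediction, and none of our upper bounds depends on it.

\section{Discussion and Open Problems}

We have shown that when the entries of a binary relation arrive in random order, a polynomial-time learner can pay the optimal $O(\log k)$ mistakes per row, with an overhead that is polynomial in $k$ and nearly linear in the number of columns. The guarantee holds for all matrices and degrades gradually under corruption.

Some questions remain. We do not know whether the term $k^{5/2}\sqrt n$, which comes from the spectral steps in dimension $k^2$, can be removed. It would also be valuable to derive the necessity of $k\sqrt{nm}$ from a standard hardness assumption.

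For non-pure relations our bound multiplies the number of corruptions by logarithmic factors, and a regret bound with leading constant one would be preferable. Finally, Lemma~\ref{lem:feature} uses the fact that a type determines its labels. It is natural to ask whether the method extends to types that specify only the probability of each label.

\appendix

\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}

Taken together, the arrivals form a Poisson process of rate $n$ whose positions are independent and uniform. A player of the random-order game can simulate this process. When she has seen $s$ distinct entries, she advances the clock by an exponential variable of rate $n$. With probability $s/(nm)$ she replays a uniformly chosen entry that she has already seen, and otherwise she uses the next entry of the real game. Every real mistake up to time $T^\star$ is then a mistake in the simulation.

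After time $T^\star$ she predicts arbitrarily. The expected number of entries still unseen at that time is $nm\,e^{-T^\star/m}\le n$. To bound the running time, she also gives up once the number of simulated arrivals exceeds $n^2mT^\star$. By Markov's inequality this has probability at most $1/(nm)$, so it adds at most one expected mistake. \qed

\subsection{Proof of Lemma~\ref{lem:pca}}\label{app:pca}

If $D\le k$, then $\Pi=I$ and there is nothing to prove. Otherwise let $\Pi^\star$ be a fixed orthogonal projection of rank $k$ whose range contains every $u_i$, and put $\Delta=\Pi-\Pi^\star$. Then $\|\Delta\|_F\le\sqrt{2k}$, and $\Delta$ has trace norm at most $2k$. Write
\[
R=\sum_i\|(I-\Pi)u_i\|^2,\qquad\beta=\sum_i\|u_i-v_i\|^2,\qquad w_i=\xi_i+\zeta_i .
\]
Among orthogonal projections of rank $k$, the projection $\Pi$ maximizes $\sum_iX_i^\top\Pi Y_i$. Hence
\begin{equation}\label{eq:basic}
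0\le\sum_iX_i^\top\Delta Y_i=\sum_iv_i^\top\Delta v_i+\sum_iu_i^\top\Delta w_i+\sum_i(v_i-u_i)^\top\Delta w_i+\langle\Delta,Z\rangle .
\end{equation}
We bound the four terms in turn.

For the first term, we have $\|(I-\Pi^\star)v_i\|\le\|v_i-u_i\|$ and $\|(I-\Pi)v_i\|^2\ge\frac12\|(I-\Pi)u_i\|^2-\|v_i-u_i\|^2$. Therefore
\[
\sum_iv_i^\top\Delta v_i=\sum_i\big(\|(I-\Pi^\star)v_i\|^2-\|(I-\Pi)v_i\|^2\big)\le2\beta-R/2 .
\]

For the second term, let $U$ and $N$ be the matrices with rows $u_i^\top$ and $w_i^\top$. Let $J$ be the orthogonal projection onto the column space of $U$, which is deterministic and has rank at most $k$. Since $\Delta u_i=-(I-\Pi)u_i$, we have $\|U\Delta\|_F^2=R$. Thus
\[
\sum_iu_i^\top\Delta w_i=\langle U\Delta,JN\rangle\le R/4+\|JN\|_F^2 .
\]
The $w_i$ are independent and centered, so $\E\|JN\|_F^2=\sum_iJ_{ii}\,\E\|w_i\|^2\le2k\nu$.

The third term is at most $\sqrt{2k}\,\|\sum_i(v_i-u_i)w_i^\top\|_F$, whose expectation is at most $\sqrt{2k}\sqrt{2\nu\beta}\le k\nu+\beta$. The fourth term is at most $2\min\{\sqrt k\|Z\|_F,k\|Z\|\}$.

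Taking expectations in \eqref{eq:basic} gives
\[
\E R/4\le3\beta+3k\nu+2\,\E\min\big\{\sqrt k\|Z\|_F,\;k\|Z\|\big\},
\]
which is the claim. \qed

\subsection{A technical lemma}

\begin{lemma}\label{lem:opnorm}
For $i$ in a fixed subset of $[n]$, let $\xi_i$ and $\zeta_i$ be independent copies of $t^{-1}\sum_{s=1}^t(\sqrt m\,e_{z_s}-\phi_{a_i})$, where $z\sim P_{a_i}^t$, independently over $i$. Then $Z=\sum_i\xi_i\zeta_i^\top$ satisfies
\[
\E\|Z\|=O\big(\sqrt{nm\log m}+m\log m\log n\big)/t .
\]
\end{lemma}

\begin{proof}
We use the following inequality \citep[Theorem~I]{Tro16}. If $Z_i$ are independent centered $D\times D$ matrices with $D\ge2$, and $v=\max\{\|\sum_i\E Z_iZ_i^\top\|,\|\sum_i\E Z_i^\top Z_i\|\}$, then
\[
\E\Big\|\sum_iZ_i\Big\|=O\Big(\sqrt{v\log D}+\log D\cdot\big(\E\max_i\|Z_i\|^2\big)^{1/2}\Big).
\]
Take $Z_i=\xi_i\zeta_i^\top$ and $D=2m$. We have $\E\xi_i\xi_i^\top\preceq I/t$ and $\E\|\xi_i\|^2\le m/t$, and likewise for $\zeta_i$. Hence $v\le nm/t^2$.

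Changing one observation moves $\xi_i$ by at most $\sqrt{2m}/t$. The bounded differences inequality therefore gives $\Pr(\|\xi_i\|\ge(1+x)\sqrt{m/t})\le e^{-x^2}$ for all $x\ge0$. A union bound over the at most $2n$ vectors and integration of the tail give $\E\max_i\|Z_i\|^2=O((m/t)^2\log^2n)$. Substituting these two estimates proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lowdeg}}\label{app:lowdeg}

Let $d=\min\{m,n/k^2\}$ and $\eta=T/(nm)$. For a set $S$ of positions, let $A^S$ be the product of the corresponding entries. Given the positions, expand $f$ in the monomials $A^S$, which are orthonormal under the null distribution. A fixed $S$ lies among the first $T$ positions with probability at most $\eta^{|S|}$. By the Cauchy--Schwarz inequality, the squared advantage is at most
\begin{equation}\label{eq:adv}
\sum_{|S|\le d}\eta^{|S|}(\E_1A^S)^2\le\sum_{0\le q\le d}\frac{\eta^q}{q!}\,\E X^q ,
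\end{equation}
where $X=\langle A,A'\rangle$ for two independent planted matrices. The inequality in \eqref{eq:adv} holds because $\E X^q$ is the sum of $(\E_1A_{x_1}\cdots A_{x_q})^2$ over all ordered $q$-tuples of positions $x_1,\dots,x_q$.

Fix $1\le q\le d$, write $\|\cdot\|_{L^q}$ for the $q$-th moment norm, and let $Y=\|\Lambda\Lambda'^\top\|_F$. Given $\Lambda$ and $\Lambda'$, the variable $X=\sum_i\sigma_i\sigma_i'(\Lambda\Lambda'^\top)_{\tau_i\tau_i'}$ is a sum of $n$ independent centered terms. Each has variance $Y^2/\kappa^2$ and is bounded by $Y$. By Bernstein's inequality, the conditional $L^q$ norm of $X$ is $O((\sqrt{qn}/\kappa+q)Y)$. This is $O(\sqrt{qn}\,Y/\kappa)$, because $q\le n/\kappa^2$.

We bound $Y$ using two standard facts \citep{Ver18}. A convex $1$-Lipschitz function of independent random signs deviates from its mean by $O(\sqrt q)$ in $L^q$. The operator norm of a $\kappa\times m$ matrix of random signs is $O(\sqrt m+\sqrt\kappa+\sqrt q)$ in $L^q$, which is $O(\sqrt m)$ here. Given $\Lambda'$, the variable $Y$ is a convex $\|\Lambda'\|$-Lipschitz function of $\Lambda$, with second moment $\kappa^2m$. Hence $\|Y\|_{L^q}=O(\sqrt m(\kappa+\sqrt q))$, and for an absolute constant $C_1$,
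\[
\|X\|_{L^q}\le C_1\sqrt{qnm}\,(1+\sqrt q/\kappa).
\]

Now use $q!\ge(q/e)^q$ and $\eta\le3\gamma\kappa/\sqrt{nm}$. The $q$-th term on the right of \eqref{eq:adv} is at most
\[
(3eC_1\gamma)^q(1+\kappa/\sqrt q)^q\le(3eC_1\gamma)^qe^{\kappa\sqrt q}\le(3e^{3/2}C_1\gamma)^qe^{\kappa^2/2}.
\]
For $\gamma=1/(6e^{3/2}C_1)$ the sum is at most $2e^{\kappa^2/2}$, which proves the proposition. \qed

\end{document}
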